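\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\pd}{\mathrm{PD}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\spn}{span}

\title{Universality of faithlessness in Gaussian graphical models}
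\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional independence (CI) statements implied by a Gaussian directed acyclic graphical (DAG) model can be read off from the graph. For an arbitrary list of Gaussian CI statements, implication is as hard as deciding that a polynomial system has no real solution. We show that one violation of faithfulness bridges this entire gap. Every semialgebraic set of covariance matrices that is invariant under rescaling arises, by conditioning and marginalizing, from the counterexamples to an implication whose premises are a DAG and one statement $I\indep J|K$ with $|I|=2$. Four vanishing partial correlations can replace this statement. In both settings implication is $\forall\rr$-complete. The size of $I$ is optimal: for $|I|=1$ the model is a finite union of rationally parameterized sets, and implication is coNP-complete, even when $|J|=2$. Finally, we disprove the conjecture of Drton, Henckel, Hollering and Misra that the gaussoid axioms are complete for a DAG with one vanishing partial correlation, and we show that no finite list of such axioms is complete.
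\end{abstract}

\maketitle

\section{Introduction}

Reasoning with conditional independence requires knowing when some statements force another. For the statements encoded by a directed acyclic graph (DAG), d-separation answers this question in linear time \cite{GVP}. For arbitrary statements the situation is very different. There is no finite axiomatization, either in the discrete case \cite{Studeny} or in the Gaussian case \cite{Sullivant}. The discrete problem is undecidable \cite{Li1}. The Gaussian problem is decidable, but Boege \cite{Boege1,Boege2} showed that it is polynomial-time equivalent to the existential theory of the reals, and that its counterexamples may require arbitrary real algebraic numbers.

Drton, Henckel, Hollering and Misra \cite{DHHM} asked how stable the good behavior of DAG models is, and whether there are classes of intermediate complexity. They proposed to start from a Gaussian DAG model and to add one vanishing partial correlation. For such models they gave an algebraic sufficient condition for implication, and they studied when the model is a union of DAG models. They also conjectured that the gaussoid axioms of \cite{LM} generate all implications. The question has a causal meaning. An independence that is not a d-separation violates the faithfulness assumption of causal discovery \cite{SGS}, and one would like to know which further violations it brings with it. The hypersurfaces defined by single violations were studied earlier in \cite{Draisma,LUSB,URBY}.

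Known hardness results do not indicate how many violations can be tolerated. Boege's construction is the closest earlier work. Like the universality theorem of Mn\"ev \cite{Mnev,Shor}, it encodes a configuration of points and lines, and the number of CI statements grows with the configuration. Li \cite{Li2} proved that implication from two DAGs is undecidable, but his argument concerns discrete variables and uses functional dependencies, which regular Gaussians do not have. In the Gaussian case, $k$ vanishing partial correlations are just $k$ equations of polynomial degree in the parameters of the DAG. One might therefore expect a hierarchy of problems, tractable for each fixed $k$.

In this paper we show that there is no such hierarchy unless $\mathrm{P}=\mathrm{NP}$. Our main result is a universality theorem. A DAG, one extra statement $I\indep J|K$ with $|I|=2$, and one conditional dependence can impose any scale-invariant semialgebraic constraint on a conditional covariance matrix. The extra statement can be replaced by four vanishing partial correlations. These restricted implication problems are thus as hard as the general one. We also identify an intermediate class. If $|I|=1$, then rational counterexamples always suffice and implication is coNP-complete. Hardness already holds for a statement $i\indep\{j,j'\}|K$, that is, for two vanishing partial correlations.

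Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:equations} we state the problem, express the extra statement by local equations on the graph, and show how one dependence can force many coefficients to be nonzero. Section~\ref{sec:universal} proves the universality theorem, Theorem~\ref{thm:universal}. Section~\ref{sec:onesided} treats the case $|I|=1$. In Section~\ref{sec:axioms} we disprove the conjecture of \cite{DHHM}.

\section{Preliminaries}\label{sec:prelim}

We recall the facts on Gaussian DAG models that we need; see \cite{Lauritzen} for background. Let $\cg=(V,E)$ be a DAG, and write $\pa(v)$ and $\ch(v)$ for the parents and children of $v$. A \emph{source} has no parents and a \emph{sink} has no children. Consider the equations
\[
X_v=\sum_{u\in\pa(v)}\lambda_{uv}X_u+\epsilon_v,
\]
with independent centered Gaussian errors of variances $\omega_v>0$. The covariance matrix of $X$ is
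\[
\Sigma=\phi_\cg(\Lambda,\Omega)=(\id-\Lambda)^{-T}\Omega(\id-\Lambda)^{-1},
\]
where $\Lambda=(\lambda_{uv})\in\rr^E$ and $\Omega=\mathrm{diag}(\omega_v)$. The model $\cm_\cg$ is the image of $\phi_\cg$. The \emph{total effect} of $u$ on $v$ is the $(u,v)$ entry of $(\id-\Lambda)^{-1}$. It is the sum, over the directed paths from $u$ to $v$, of the products of their coefficients.

For disjoint sets $I,J,K$, the statement $I\indep J|K$ holds when the conditional covariance
\[
\Sigma_{I,J\cdot K}=\Sigma_{I,J}-\Sigma_{I,K}\Sigma_{K,K}^{-1}\Sigma_{K,J}
\]
vanishes. We denote its entries by $\sigma_{ij\cdot K}$. The statement is \emph{elementary} if $|I|=|J|=1$. For a list $\cc$ of statements, $\cm_{\cg,\cc}$ is the set of $\Sigma\in\cm_\cg$ that satisfy all of them.

A \emph{rescaling} replaces each $X_v$ by $d_vX_v$, where $d_v\neq0$ may be negative. It replaces $\lambda_{uv}$ by $\lambda_{uv}d_v/d_u$ and $\omega_v$ by $d_v^2\omega_v$. Rescalings preserve all CI statements and the support of $\Lambda$, and they allow us to assume $\Omega=\id$.

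The next lemma shows that one elementary statement can impose many equations.

\begin{lemma}\label{lem:collider}
Let $i,j$ be sources with a common child $y$, and let $K\subseteq V\setminus\{i,j,y\}$. Suppose that every directed path from $i$ or $j$ to $K$ begins with the edge into $y$. Then $i\indep j|K$ holds if and only if $\lambda_{iy}\lambda_{jy}=0$ or the total effects of $y$ on all nodes of $K$ vanish.
\end{lemma}

\begin{proof}
Let $\tau\in\rr^K$ be the vector of these total effects. We have $\sigma_{ij}=0$, $\Sigma_{K,i}=\omega_i\lambda_{iy}\tau$ and $\Sigma_{K,j}=\omega_j\lambda_{jy}\tau$. Hence
\[
\sigma_{ij\cdot K}=-\omega_i\omega_j\lambda_{iy}\lambda_{jy}\,\tau^T\Sigma_{K,K}^{-1}\tau,
\]
and $\Sigma_{K,K}^{-1}$ is positive definite.
\end{proof}

We write $\pd_n$ for the cone of positive definite $n\times n$ matrices. An \emph{existential formula} is a Boolean combination of polynomial equations and inequalities with integer coefficients, preceded by existential quantifiers over $\rr$. A set is \emph{semialgebraic} if it is defined by such a formula. In particular, all our semialgebraic sets are defined over $\mathbb{Q}$. The class $\exists\rr$ consists of the problems that reduce in polynomial time to the truth of existential sentences, and $\forall\rr$ consists of their complements \cite{SS}. It contains coNP.

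We use one standard normal form. From an existential formula one can compute, in polynomial time, a list of equations of the forms
\begin{equation}\label{eq:normal}
\alpha=1,\qquad \alpha+\beta=\gamma,\qquad \alpha\beta=\gamma
\end{equation}
whose solution set projects onto the set defined by the formula. To do so, eliminate negations, and replace $p\geq0$ by $p-t^2=0$ and $p>0$ by $pt^2-1=0$, with a new variable $t$ each time. Then express conjunctions by sums of squares and disjunctions by products, and introduce a variable for each intermediate result.

\section{The Equations of Unfaithful Distributions}\label{sec:equations}

We study the following problem. When $\cc$ consists of one elementary statement, it is \cite[Problem 3.2]{DHHM}.

\begin{problem}\label{prob:main}
Given a DAG $\cg$, a list $\cc$ of extra statements and a statement $A\indep B|C$, decide whether every $\Sigma\in\cm_{\cg,\cc}$ satisfies $A\indep B|C$.
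\end{problem}

A matrix in $\cm_{\cg,\cc}$ that violates $A\indep B|C$ is a \emph{counterexample}. This section provides one tool for the premises and one for the conclusion. The first replaces the minors of $\Sigma$ by equations that involve only a node and its neighbors. Let $e_i$, $i\in I$, be the standard basis of $\rr^I$.

\begin{lemma}\label{lem:local}
Let $\Sigma=\phi_\cg(\Lambda,\Omega)$ and let $I,J,K$ be disjoint. There are unique vectors $x_v,r_v\in\rr^I$, $v\in V$, such that $x_i=e_i$ for $i\in I$, $x_k=0$ for $k\in K$, and
\begin{align}
\omega_vr_v&=x_v-\sum_{u\in\pa(v)}\lambda_{uv}x_u &&\text{for all }v\in V,\label{eq:parent}\\
r_v&=\sum_{w\in\ch(v)}\lambda_{vw}r_w &&\text{for all }v\notin I\cup K.\label{eq:child}
\end{align}
The vector $x_v$ consists of the coefficients of $X_I$ in the regression of $X_v$ on $X_{I\cup K}$. In particular, $I\indep J|K$ holds if and only if $x_j=0$ for all $j\in J$.
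\end{lemma}

\begin{proof}
Let $x$ and $r$ be the matrices with rows $x_v$ and $r_v$, and put $L=I\cup K$. Equation \eqref{eq:parent} says that $r=\Omega^{-1}(\id-\Lambda)^Tx$. Then \eqref{eq:child} says that the rows of $(\id-\Lambda)r=\Sigma^{-1}x$ outside $L$ vanish. This is equivalent to $x=\Sigma_{V,L}\Sigma_{L,L}^{-1}x_L$, and the claims follow.
\end{proof}

We call \eqref{eq:parent} the \emph{parent equation} and \eqref{eq:child} the \emph{child equation} at $v$. These equations have many degenerate solutions in which coefficients vanish. We use the failure of the conclusion to exclude them.

\begin{definition}
A \emph{requirement} on a DAG $D$ is a list of nonempty sets $\cp_1,\dots,\cp_g$ of directed paths, where $g\geq1$, each path has at least one edge, and all the listed paths are pairwise node-disjoint. A path is \emph{live} if all its coefficients are nonzero. The matrix $\Lambda$ \emph{meets} the requirement if every $\cp_h$ contains a live path.
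\end{definition}

\begin{lemma}\label{lem:test}
Given a DAG $D$ with node set $U$ and a requirement on $D$, one can construct in polynomial time a DAG $\cg$ whose node set contains $U$, and an elementary statement $a\indep b|C$, such that
\[
\{\Sigma_{U,U}:\Sigma\in\cm_\cg,\ \sigma_{ab\cdot C}\neq0\}
=\{\phi_D(\Lambda,\Omega):\Lambda\text{ meets the requirement}\}.
\]
\end{lemma}

\begin{proof}
Obtain $D'$ from $D$ by replacing every edge $u\to v$ with a path $u\to z\to v$ through a new node. The margin of $\phi_{D'}(\Lambda',\Omega')$ on $U$ is $\phi_D(\Lambda,\Omega)$, where
\[
\lambda_{uv}=\lambda'_{uz}\lambda'_{zv},\qquad
\omega_v=\omega'_v+\sum_{z\in\pa(v)}(\lambda'_{zv})^2\omega'_z .
\]
Every pair $(\Lambda,\Omega)$ arises in this way, and a path is live exactly when its subdivision is live. From now on we regard the listed paths as paths in $D'$, and we drop the primes on the parameters.

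To form $\cg$, add sources $a,b$, sinks $c_0,\dots,c_g$, and the edges $a\to c_0$ and $b\to c_g$. For each path in $\cp_h$, add an edge from its first node to $c_{h-1}$ and an edge from its last node to $c_h$. This does not change the margin on $D'$. Let $Y$ consist of $a$, $b$ and the nodes on the listed paths, and let $C$ consist of all other nodes of $\cg$.

Put $P=(\Sigma^{-1})_{Y,Y}$, so that $\sigma_{ab\cdot C}=(P^{-1})_{ab}$. For distinct $u,v\in Y$,
\[
P_{uv}=-\frac{\lambda_{uv}}{\omega_v}-\frac{\lambda_{vu}}{\omega_u}+\sum_w\frac{\lambda_{uw}\lambda_{vw}}{\omega_w}.
\]
Every edge of $D'$ has a subdivision node as an endpoint. Hence two nodes of $Y$ are adjacent only if they are consecutive on a listed path. Moreover, two nodes of $Y$ have no common child in $D'$. Such nodes would be subdivision nodes, and two edges of listed paths would then enter the same node. So the off-diagonal entries of $P$ come only from edges of listed paths and from pairs of parents of some $c_h$.

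Suppose that $\cp_h$ contains no live path, and cut each of its paths at an edge with coefficient zero. Let $Y_0$ consist of $a$, the paths in $\cp_1,\dots,\cp_{h-1}$, and the initial pieces of the paths in $\cp_h$. Then $P$ has no nonzero entry between $Y_0$ and $Y\setminus Y_0$. Thus $\sigma_{ab\cdot C}=0$.

Conversely, choose a live path in each $\cp_h$. Give coefficient $1$ to the new edges that leave $a$, $b$ and the chosen paths, and coefficient $0$ to the other new edges. The block of $P$ containing $a$ is then tridiagonal, with $a$ and $b$ at its ends and with nonzero entries next to the diagonal. Up to sign, $(P^{-1})_{ab}$ is the product of the superdiagonal entries divided by the determinant of the block. It is therefore nonzero.
\end{proof}

\section{Universality of Almost-Graphical Models}\label{sec:universal}

Our main theorem determines which sets arise from counterexamples to Problem~\ref{prob:main} by conditioning and marginalizing.

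\begin{theorem}\label{thm:universal}
Let $n\geq2$ and $S\subseteq\pd_n$. The following are equivalent.
\begin{enumerate}
\item The set $S$ is semialgebraic and closed under rescaling.
\item There are a DAG $\cg$, a list $\cc=\{I\indep J|K\}$ with $|I|=2$, an elementary statement $a\indep b|C$, and disjoint node sets $W=\{w_1,\dots,w_n\}$ and $Z$ such that
\begin{equation}\label{eq:universal}
S=\{\Sigma_{W,W\cdot Z}:\Sigma\in\cm_{\cg,\cc},\ \sigma_{ab\cdot C}\neq0\}.
\end{equation}
\item There is a representation \eqref{eq:universal} in which $\cc$ consists of four elementary statements.
\end{enumerate}
Given an existential formula for a set $S$ as in (1), both representations can be computed in time polynomial in $n$ and the length of the formula.
\end{theorem}

Condition (1) holds for every Gaussian CI model, whatever the number of its statements, and for every margin of a Gaussian DAG model.

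The proof has three steps. We first impose linear dependencies on the vectors $x_v,r_v\in\rr^2$ of Lemma~\ref{lem:local}. We then do arithmetic with their slopes. Finally, we let these slopes determine the parameters of a subgraph.

\begin{definition}
A \emph{system} consists of a DAG $D$, a pair $I=\{y_1,y_2\}$ of sources, disjoint sets $J,K$ of other nodes, and a finite list of span conditions. A \emph{term} is a symbol $x_v$, or a symbol $r_v$ with $v\notin I$. A \emph{span condition} has the form $T\in\spn(T_1,\dots,T_s)$ for terms $T,T_1,\dots,T_s$.

A \emph{solution} is a triple $(\Lambda,x,r)$ with $x_{y_t}=e_t$ for $t=1,2$ and $x_v=0$ for $v\in J\cup K$, which satisfies the span conditions and satisfies \eqref{eq:parent} and \eqref{eq:child} with $\Omega=\id$.
\end{definition}

When building a system we may \emph{waive} equations at a node $v\notin I$. To waive the parent equation at $v$, add the edges $y_1\to v$ and $y_2\to v$. Since there are no child equations at $y_1$ and $y_2$, the two new coefficients occur in no other equation. They can always be chosen to satisfy the parent equation at $v$. To waive the child equation at $v$, give $v$ a new child $v'\in K$ and waive the parent equation at $v'$. The vector $r_{v'}$ is then arbitrary, so the child equation at $v$ can always be satisfied.

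A \emph{register} is a new source $m\notin J\cup K$ whose child equation is waived. It satisfies $x_m=r_m$, and this common value is arbitrary.

The next lemma shows that span conditions can be absorbed into the CI statement.

\begin{lemma}\label{lem:span}
Given a system on $D$, one can construct in polynomial time a DAG $D^*$ containing $D$ as an induced subgraph, sets $J^*,K^*$, and a set of marked edges that form node-disjoint directed paths, with the following properties.
\begin{enumerate}
\item A matrix $\Lambda$ belongs to a solution if and only if it extends to a matrix $\Lambda^*$ that is nonzero on the marked edges and for which $\phi_{D^*}(\Lambda^*,\id)$ satisfies $I\indep J^*|K^*$.
\item A node $v\notin I$ of $D$ receives new children only if $x_v$ occurs in a span condition.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a span condition \emph{pure} if its terms are distinct and are either all $x$-terms or all $r$-terms. We first add registers so that all conditions become pure and no term is the left side of two conditions.

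Suppose that $T$ is the left side of $g$ of the given conditions. Take new registers $m_1,\dots,m_g$ and replace these conditions by the following ones:
\begin{itemize}
\item $T\in\spn(x_{m_1})$ or $T\in\spn(r_{m_1})$, whichever is pure;
\item $r_{m_h}\in\spn(r_{m_{h+1}})$ for $h<g$;
\item for each $h$, the $h$-th condition with left side $x_{m_h}$, in which each $r_v$ on the right is replaced by $x_m$ for a further new register $m$ subject to $r_m\in\spn(r_v)$.
\end{itemize}
Repeated terms on a right side are omitted. The new conditions imply the old ones. Conversely, if the old ones hold, we give each $m_h$ the value of $T$ and each further register the value of its term $r_v$.

Now replace each condition $x_v\in\spn(x_{v_1},\dots,x_{v_s})$ by a new sink $k\in J^*$ with parents $v,v_1,\dots,v_s$, and mark the edge $v\to k$. The child equation at $k$ gives $r_k=0$, so the equations at the other nodes are unchanged. The parent equation at $k$ reads
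\[
\lambda_{vk}x_v+\sum_h\lambda_{v_hk}x_{v_h}=0.
\]
It is solvable with $\lambda_{vk}\neq0$ exactly when the condition holds.

Similarly, replace each condition $r_v\in\spn(r_{v_1},\dots,r_{v_s})$ by a new source $k\in J^*$ with children $v,v_1,\dots,v_s$, and mark the edge $k\to v$. Since $x_k=0$, the equations at the other nodes are unchanged. The parent equation at $k$ gives $r_k=0$, and the child equation reads
\[
\lambda_{kv}r_v+\sum_h\lambda_{kv_h}r_{v_h}=0.
\]
Again, it is solvable with $\lambda_{kv}\neq0$ exactly when the condition holds.

Let $J^*$ consist of $J$ and these nodes $k$. Let $K^*$ consist of $K$ and the children used to waive the equations of the new registers. At most one marked edge enters any node and at most one leaves it, so the marked edges form node-disjoint directed paths. Claim (1) follows from Lemma~\ref{lem:local}, and (2) holds by construction.
\end{proof}

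We turn to arithmetic. A vector $(p,q)\in\rr^2$ \emph{has a slope} if $q\neq0$, and its slope is then $p/q$. Write $T\parallel T'$ if each of $T,T'$ lies in the span of the other. Since $e_1=x_{y_1}$ and $e_2=x_{y_2}$ are terms, span conditions can express the following facts:
\begin{itemize}
\item $T$ has a slope, by $e_2\in\spn(e_1,T)$;
\item two terms with slopes have the same slope, by $T\parallel T'$;
\item two terms with slopes have different slopes, by $e_1\in\spn(T,T')$.
\end{itemize}

From now on, every system contains a register $o$ such that $x_o$ is required to have a slope different from that of $e_2$. Call a solution \emph{normalized} if the slope of $x_o$ is $1$. If this slope is $s\neq0$, divide by $s$ the coefficients of the edges out of $y_1$ and the first coordinates of all $x_v,r_v$ with $v\neq y_1$. The result is a normalized solution, and all other coefficients are unchanged.

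\begin{lemma}\label{lem:arithmetic}
Let $T_1,\dots,T_s$ be terms of a system and let $Q\subseteq\rr^s$ be given by an existential formula. In polynomial time one can enlarge the system so that a normalized solution extends to the enlarged system if and only if $T_1,\dots,T_s$ have slopes whose tuple lies in $Q$. The only old nodes that meet new edges are $y_1$ and $y_2$. The only old terms in new span conditions are $T_1,\dots,T_s$, $e_1$, $e_2$ and $x_o$.
\end{lemma}

\begin{proof}
Write $Q$ in the normal form \eqref{eq:normal}. Represent its free variables by the slopes of $T_1,\dots,T_s$ and its other variables by the slopes of new registers. We require all these slopes to exist. An equation $\alpha=1$ is imposed by comparison with $x_o$.

Fix $\varepsilon\in\{0,1\}$. We first show how to impose on three slopes $\alpha,\beta,\gamma$ the relation
\begin{equation}\label{eq:relation}
\alpha\neq\beta\quad\text{and}\quad\gamma=\alpha+\beta-\varepsilon\alpha\beta.
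\end{equation}
Add nodes $u_1,u_2,c_1,c_2\notin J\cup K$ and the four edges $u_t\to c_h$, with coefficients $\lambda_{th}$. Waive the parent equations at $u_1,u_2$ and the child equations at $c_1,c_2$. The remaining equations at these nodes are
\begin{equation}\label{eq:gadget}
x_{c_h}-r_{c_h}=\lambda_{1h}x_{u_1}+\lambda_{2h}x_{u_2},\qquad
r_{u_t}=\lambda_{t1}r_{c_1}+\lambda_{t2}r_{c_2}.
\end{equation}
Impose the following by span conditions:
\begin{itemize}
\item $x_{u_t}\parallel e_t$ for $t=1,2$, and $x_{c_h}\in\spn(r_{c_h})$ for $h=1,2$;
\item $r_{c_1},r_{c_2},r_{u_1}$ have slopes $\alpha,\beta,\gamma$, and $\alpha\neq\beta$;
\item $r_{u_2}\parallel e_1$ if $\varepsilon=0$, and $r_{u_2}\parallel x_o$ if $\varepsilon=1$.
\end{itemize}

In a normalized solution we can write $x_{u_t}=\xi_te_t$ with $\xi_t\neq0$, and $x_{c_h}-r_{c_h}=\kappa_hr_{c_h}$. The first equation in \eqref{eq:gadget} gives $\xi_t\lambda_{th}=\kappa_hr_{c_h}^Te_t$. The second then gives
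\[
\xi_tr_{u_t}=Me_t,\qquad\text{where }M=\kappa_1r_{c_1}r_{c_1}^T+\kappa_2r_{c_2}r_{c_2}^T.
\]
The columns of $M$ are thus nonzero multiples of $(\gamma,1)$ and $(1,\varepsilon)$. Since $M$ is symmetric, it is a nonzero multiple of
\[
M_0=\begin{pmatrix}\gamma&1\\1&\varepsilon\end{pmatrix}.
\]
For $\alpha\neq\beta$, the two matrices $r_{c_h}r_{c_h}^T$ span the plane of symmetric matrices defined by
\[
M_{11}-(\alpha+\beta)M_{12}+\alpha\beta M_{22}=0.
\]
Substituting $M_0$ yields \eqref{eq:relation}.

Conversely, assume \eqref{eq:relation}. Put $r_{c_1}=(\alpha,1)$ and $r_{c_2}=(\beta,1)$, and choose $\kappa_1,\kappa_2$ so that $M=M_0$. Then all equations and conditions are satisfied by
\[
x_{u_t}=e_t,\quad r_{u_t}=M_0e_t,\quad x_{c_h}=(1+\kappa_h)r_{c_h},\quad \lambda_{th}=\kappa_hr_{c_h}^Te_t .
\]

The case $\varepsilon=0$ provides sums of distinct numbers. An arbitrary equation $\alpha+\beta=\gamma$ can be written as $(\alpha+\zeta)+\beta=\gamma+\zeta$ with a new variable $\zeta$. For all but finitely many $\zeta$, each of these three sums has distinct summands. So we can impose all additions.

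The case $\varepsilon=1$ reads $1-\gamma=(1-\alpha)(1-\beta)$. Together with addition, it provides products of distinct numbers. An arbitrary product is $\alpha\beta=\alpha\zeta+\alpha(\beta-\zeta)$, and both products on the right have distinct factors for all but finitely many $\zeta$.
\end{proof}

The arithmetic in this proof is von Staudt's, in its classical form for involutions of a projective line. In \cite{Boege1,Mnev,Shor} it is implemented by incidences in a plane, which we do not have when $|I|=2$. The symmetry of $M$ supplies the involution instead.

It remains to connect slopes with covariance matrices. Let $H$ be the DAG with nodes $w_1,\dots,w_n$ and $s_{h,l}$, where $1\leq h\leq n$ and $1\leq l\leq n+1$, and with edges
\[
s_{h,l}\to s_{h,l+1},\qquad s_{h,l}\to w_l\qquad(1\leq h,l\leq n).
\]
Every node of $H$ is a sink or has exactly two children. List the nodes as $v_1,\dots,v_N$, taking the $s_{h,l}$ in lexicographic order of $(l,h)$ and then $w_1,\dots,w_n$.

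Consider coefficients $\Lambda_H$ on $H$ and vectors $r_v\in\rr^2$ for the nodes of $H$. We call the pair $(\Lambda_H,r)$ \emph{regular} if
\begin{itemize}
\item the child equation holds at every node that is not a sink;
\item every $r_v$ has a positive slope;
\item consecutive nodes in the list have different slopes, and so do the two children of any node that is not a sink.
\end{itemize}

\begin{lemma}\label{lem:regular}
Every $\Gamma\in\pd_n$ is a rescaling of $\phi_H(\Lambda_H,\id)_{W,W}$ for some regular pair $(\Lambda_H,r)$.
\end{lemma}

\begin{proof}
Give coefficient $1$ to the edges $s_{h,l}\to s_{h,l+1}$ and coefficient $F_{lh}$ to the edge $s_{h,l}\to w_l$. Give error variance $1$ to the nodes $s_{h,1}$ and error variance $\eta$ to all other nodes. The covariance matrix of $X_W$ is then $FF^T+\eta R(F)$ for a polynomial map $R$. Choose $F_0$ with $F_0F_0^T=\Gamma$. Since $F_0$ is invertible, the derivative of $F\mapsto FF^T$ at $F_0$ maps onto the symmetric matrices. By the implicit function theorem, $FF^T+\eta R(F)=\Gamma$ has a solution for small $\eta>0$.

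Rescale to obtain $\Omega=\id$. The coefficients of the edges $s_{h,l}\to s_{h,l+1}$ remain nonzero. Put $r_{s_{h,n+1}}=(h,1)$ and $r_{w_l}=\delta\,(n+l,1)$, and define the other vectors by the child equations. As $\delta\to0$, the slope of $r_{s_{h,l}}$ tends to $h$. Since $n\geq2$, consecutive nodes $s_{h,l}$ in the list have different values of $h$. The pair is therefore regular for small $\delta\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The right side of \eqref{eq:universal} is defined by an existential formula and is closed under rescaling. So each of (2) and (3) implies (1). Now assume (1).

\emph{Step 1: the system.} Start with $y_1,y_2$, the register $o$ and the graph $H$. Put the sinks of $H$ into $K$ and its other nodes into $J$. Add nodes $u_0,\dots,u_N\notin J\cup K$ and edges
\[
u_{p-1}\to v_p\leftarrow u_p\qquad(1\leq p\leq N).
\]
Waive the parent equations at the $u_p$. Impose $x_{u_p}\parallel e_{t(p)}$, where $t(p)=1$ for odd $p$ and $t(p)=2$ for even $p$.

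Write $x_{u_p}=\xi_pe_{t(p)}$. For any value of $r_{v_p}$, the parent equation at $v_p$ is satisfied by a unique choice of the two new coefficients into $v_p$. The child equation at $u_p$ then determines $r_{u_p}$. Hence the only constraints on $(\Lambda_H,r)$ so far are the child equations within $H$. For $0<p<N$ we obtain
\[
-\xi_pr_{u_p}=\bigl(r_{v_p}r_{v_p}^T+r_{v_{p+1}}r_{v_{p+1}}^T\bigr)e_{t(p)}.
\]
Suppose that $(\Lambda_H,r)$ is regular, and write $r_{v_p}=\rho_p(\theta_p,1)$. With $d=2-t(p)$, the vector $r_{u_p}$ has slope
\begin{equation}\label{eq:mu}
\mu_p=\frac{\rho_p^2\theta_p^{d+1}+\rho_{p+1}^2\theta_{p+1}^{d+1}}{\rho_p^2\theta_p^{d}+\rho_{p+1}^2\theta_{p+1}^{d}}.
\end{equation}

Let $Q$ be the set of tuples $(\theta_1,\dots,\theta_N,\mu_1,\dots,\mu_{N-1})$ that arise in this way from regular pairs with $\phi_H(\Lambda_H,\id)_{W,W}\in S$. The matrix $\Sigma=\phi_H(\Lambda_H,\id)$ is specified by the equation $(\id-\Lambda_H)^T\Sigma(\id-\Lambda_H)=\id$, so $Q$ has an existential formula of polynomial length. Apply Lemma~\ref{lem:arithmetic} to $Q$ and the terms $r_{v_1},\dots,r_{v_N},r_{u_1},\dots,r_{u_{N-1}}$.

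\emph{Step 2: its solutions.} We claim that the rescalings of the matrices $\phi_H(\Lambda_H,\id)_{W,W}$, taken over all solutions of the resulting system, form exactly the set $S$. Every matrix of $S$ occurs, by Lemmas~\ref{lem:regular} and~\ref{lem:arithmetic}.

For the other inclusion, take a solution and normalize it, which does not change $\Lambda_H$. Its slopes $(\theta,\mu)$ lie in $Q$. They therefore agree with those of a regular pair $(\tilde\Lambda_H,\tilde r)$ with $\phi_H(\tilde\Lambda_H,\id)_{W,W}\in S$. In particular, $(\Lambda_H,r)$ is regular too.

By \eqref{eq:mu}, $\mu_p$ is a weighted mean of the distinct numbers $\theta_p$ and $\theta_{p+1}$. It determines the ratio of the weights, and hence $\rho_{p+1}^2/\rho_p^2$. So there are a constant $c\neq0$ and signs $d_v=\pm1$ such that $r_v=c\,d_v\tilde r_v$ on $H$. The two children of a node have linearly independent vectors. The child equations therefore give $\lambda_{vw}=d_vd_w\tilde\lambda_{vw}$ on every edge of $H$. Thus $\phi_H(\Lambda_H,\id)$ is a rescaling of $\phi_H(\tilde\Lambda_H,\id)$, which proves the claim.

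\emph{Step 3: one statement.} Apply Lemma~\ref{lem:span}, and let $Z$ be the set of nodes of $D^*$ outside $H$. No span condition contains a term $x_v$ with $v$ in $H$. Hence no edge leads from $H$ to $Z$, and $X_Z$ is independent of the errors in $H$. It follows that the conditional covariance matrix of the nodes of $H$ given $Z$ is $\phi_H(\Lambda_H,\Omega_H)$.

Consider all matrices $\Sigma=\phi_{D^*}(\Lambda^*,\Omega)$ that satisfy $I\indep J^*|K^*$ and for which $\Lambda^*$ is nonzero on the marked edges. They are the rescalings of those with $\Omega=\id$. By Step 2, their conditional covariance matrices $\Sigma_{W,W\cdot Z}$ form the set $S$. Now apply Lemma~\ref{lem:test}, with one singleton $\cp_h$ for each maximal path of marked edges. The statement $I\indep J^*|K^*$ and the matrix $\Sigma_{W,W\cdot Z}$ depend only on the margin on $D^*$. This proves (2).

\emph{Step 4: four elementary statements.} Before applying Lemma~\ref{lem:test}, add for each $y\in I$ two new nodes $p,q$ and the edges $y\to p$, $y\to q$ and $p\to q$. Mark the edge $p\to q$. As extra statements take
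\[
p\indep q|K^*\qquad\text{and}\qquad p\indep q|J^*\cup K^*
\]
for both choices of $y$. For either conditioning set $L$,
\[
\sigma_{pq\cdot L}=\lambda_{pq}\omega_p+\lambda_{yp}(\lambda_{yp}\lambda_{pq}+\lambda_{yq})\,\sigma_{yy\cdot L}.
\]
If $\lambda_{pq}\neq0$, this affine function of $\sigma_{yy\cdot L}$ has at most one zero. By choosing the new coefficients, we can place this zero at any positive number. So the two statements can be satisfied with $\lambda_{pq}\neq0$ if and only if $\sigma_{yy\cdot K^*}=\sigma_{yy\cdot J^*\cup K^*}$. We have
\[
\sigma_{yy\cdot K^*}-\sigma_{yy\cdot J^*\cup K^*}
=\Sigma_{y,J^*\cdot K^*}\,\Sigma_{J^*,J^*\cdot K^*}^{-1}\,\Sigma_{J^*,y\cdot K^*},
\]
and this vanishes exactly when $y\indep J^*|K^*$. The latter holds for both $y\in I$ exactly when $I\indep J^*|K^*$. Thus the four statements allow the same margins on $D^*$ as in Step 3, and Lemma~\ref{lem:test} yields (3). All steps take polynomial time.
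\end{proof}

\begin{corollary}\label{cor:complete}
Problem~\ref{prob:main} is $\forall\rr$-complete. It remains so for elementary conclusions if $\cc$ is one statement $I\indep J|K$ with $|I|=2$, or if $\cc$ consists of four elementary statements. Deciding whether an elementary statement holds on the intersection of two Gaussian DAG models is also $\forall\rr$-complete.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:local}, both the truth and the failure of a CI statement are expressed by short existential formulas in $(\Lambda,\Omega)$. So the problem lies in $\forall\rr$. Given an existential sentence $\Psi$, apply Theorem~\ref{thm:universal} to $S=\{\Gamma\in\pd_2:\Psi\text{ is true}\}$. The resulting instances have a counterexample if and only if $\Psi$ is true.

For the last claim, a DAG model is defined by one local Markov statement per node, which gives membership. For hardness, note that a single statement $I\indep J|K$ defines a DAG model. To obtain the DAG, order the nodes as $K$, $I$, $J$ and the rest, and delete the edges from $I$ to $J$ in the complete DAG of this order.
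\end{proof}

\begin{example}\label{ex:irrational}
Let $\alpha\in(0,1)$ be algebraic, and let $S\subseteq\pd_2$ consist of the matrices with squared correlation $\alpha$. Theorem~\ref{thm:universal} gives a DAG and one extra statement, or four elementary ones, for which some implication is false. Yet the entries of every counterexample generate a field containing $\alpha$. In particular, the implication is true for all rational covariance matrices if $\alpha$ is irrational.
\end{example}

\section{An Intermediate Class of CI Models}\label{sec:onesided}

In this section $\cc=\{i\indep J|K\}$, where $i$ is a single node. The vectors of Lemma~\ref{lem:local} are now scalars, and their equations become linear after a change of variables.

Let $x,\chi\in\{0,1\}^V$, with $x_i=1$ and $x_v=0$ for $v\in J\cup K$. Let $\cl_{x,\chi}$ be the linear space of all $(f,\psi,\eta)\in\rr^E\times\rr^V\times\rr^V$ such that
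\begin{equation}\label{eq:linear}
\begin{aligned}
\chi_v\eta_v&=x_v\psi_v-\sum_{u\in\pa(v)}x_uf_{uv}&&\text{for all }v\in V,\\
\chi_v\psi_v&=\sum_{w\in\ch(v)}\chi_wf_{vw}&&\text{for all }v\notin\{i\}\cup K.
\end{aligned}
\end{equation}
Let $\cl^+_{x,\chi}$ be its open subset on which $\eta_v>0$ and $\psi_v\neq0$ for all $v$. On this subset we put
\begin{equation}\label{eq:param}
\lambda_{uv}=f_{uv}/\psi_v,\qquad\omega_v=\eta_v/\psi_v^2.
\end{equation}

\begin{proposition}\label{prop:param}
The model $\cm_{\cg,\cc}$ consists of the rescalings of the matrices $\phi_\cg(\Lambda,\Omega)$ obtained from the sets $\cl^+_{x,\chi}$ by \eqref{eq:param}. In particular, its rational points are dense.
\end{proposition}

\begin{proof}
Under \eqref{eq:param} and $r_v=\chi_v\psi_v$, the equations \eqref{eq:linear} are equivalent to \eqref{eq:parent} and \eqref{eq:child}. So all these matrices lie in the model.

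Conversely, take a matrix in the model and divide $X_v$ by its regression coefficient $x_v$ whenever $x_v\neq0$. After this rescaling, all $x_v$ lie in $\{0,1\}$. Put $(\chi_v,\psi_v)=(1,r_v)$ if $r_v\neq0$, and $(\chi_v,\psi_v)=(0,1)$ otherwise. Then \eqref{eq:param} defines a point of $\cl^+_{x,\chi}$. Density follows because rational points are dense in $\cl^+_{x,\chi}$ and among the rescalings.
\end{proof}

Together with Example~\ref{ex:irrational}, this shows that Theorem~\ref{thm:universal} fails for $|I|=1$. Nevertheless, implication is already hard.

\begin{theorem}\label{thm:conp}
For one extra statement $i\indep J|K$, Problem~\ref{prob:main} is coNP-complete. It remains so if $|J|=2$ and the conclusion is elementary. In particular, it is coNP-hard for two elementary extra statements.
\end{theorem}

\begin{proof}
\emph{Membership.} Suppose that there is a counterexample. It has $\sigma_{ab\cdot C}\neq0$ for some $a\in A$ and $b\in B$, and after rescaling it comes from some $\cl^+_{x,\chi}$. Under \eqref{eq:param}, each entry of $\Sigma$ has a denominator dividing $\prod_v\psi_v^2$. Hence
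\[
P=\Bigl(\prod_v\psi_v\Bigr)^{2|V|+1}\det\Sigma_{\{a\}\cup C,\{b\}\cup C}
\]
is a polynomial of degree $\Delta=O(|V|^2)$ that is divisible by every $\psi_v$. It does not vanish identically on $\cl_{x,\chi}$.

The equations \eqref{eq:linear} are homogeneous with coefficients in $\{0,\pm1\}$, and they have a solution with $\eta>0$. A feasible rational system of linear inequalities has a rational solution of polynomial bit size \cite[Chapter 10]{Schrijver}. So $\cl_{x,\chi}$ contains such a point $z_0$ with all $\eta_v\geq1$. By Cramer's rule, it also has an integer basis $z_1,\dots,z_d$ of polynomial bit size. Put $\delta=(2d\Delta\max_{h\geq1}\|z_h\|_\infty)^{-1}$. All points
\[
z_0+\delta(t_1z_1+\dots+t_dz_d),\qquad t_h\in\{0,\dots,\Delta\},
\]
have $\eta_v\geq1/2$, and $P$ is nonzero at one of them. This point gives a counterexample of polynomial bit size, which can be verified by exact linear algebra.

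\emph{Hardness.} Take a formula in conjunctive normal form, and number its literal occurrences by $l=1,\dots,s$. We build a DAG $D$. Start with nodes $i,j,j',y,k_0$ and the edges
\[
i\to y,\quad j\to y,\quad i\to j',\quad y\to j',\quad y\to k_0.
\]
Add a path $y\to t_1\to\dots\to t_s\to k_0$. For each Boolean variable $\xi$, add a path $y\to u_{\xi,1}\to\dots\to u_{\xi,s}$. For each occurrence $l$, add a sink $k_l$ as follows.
\begin{itemize}
\item If the literal is $\neg\xi$, the only parent of $k_l$ is $u_{\xi,l}$. Let $\pi_l$ be the edge $u_{\xi,l}\to k_l$.
\item If the literal is $\xi$, the parents of $k_l$ are $t_l$ and $u_{\xi,s}$. Let $\pi_l$ be the edge $t_l\to k_l$.
\end{itemize}
The extra statement is $i\indep\{j,j'\}|K$ with $K=\{k_0,\dots,k_s\}$. The requirement consists of the singletons $\{j\to y\to k_0\}$ and $\{i\to j'\}$ and, for each clause, the set of edges $\pi_l$ of its occurrences. These paths are node-disjoint. By Lemma~\ref{lem:test}, it suffices to show that the statement and the requirement can be met together if and only if the formula is satisfiable.

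Suppose that both are met, and let $\tau_v$ be the total effect of $y$ on $v$. If $\lambda_{iy}=0$, then $\sigma_{ij'\cdot K}=\omega_i\lambda_{ij'}\neq0$, a contradiction. So $\lambda_{iy}\lambda_{jy}\neq0$, and Lemma~\ref{lem:collider} gives $\tau_k=0$ for all $k\in K$. From $\tau_{k_0}=0$ and $\lambda_{yk_0}\neq0$ we get $\tau_{t_l}\neq0$ for all $l$.

Declare $\xi$ true if and only if $\tau_{u_{\xi,s}}\neq0$. Suppose that $\pi_l$ is live. If its literal is $\neg\xi$, then $\tau_{u_{\xi,l}}=0$, so $\xi$ is false. If its literal is $\xi$, then the effect through $t_l$ must be canceled by the effect through $u_{\xi,s}$, so $\xi$ is true. Thus every clause is satisfied.

Conversely, take a satisfying assignment. Give coefficient $0$ to $y\to u_{\xi,1}$ for each false variable $\xi$, and to the edges into $k_l$ for each false occurrence $l$. Give coefficient $-1$ to $i\to j'$, to $y\to k_0$, and to $u_{\xi,s}\to k_l$ for each true occurrence $l$ of a positive literal $\xi$. Give coefficient $1$ to all other edges. The requirement is met, and $X_i$ is uncorrelated with $X_j$, $X_{j'}$ and $X_K$. So the statement holds.
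\end{proof}

\section{Incompleteness of the Gaussoid Axioms}\label{sec:axioms}

We finally consider one elementary extra statement. In \cite[Conjecture 5.1]{DHHM} it is conjectured that all consequences then follow from this statement and the d-separations by the gaussoid axioms. The conjecture is verified there for four nodes. We show that it fails for five nodes, and that further axioms do not repair it.

\begin{definition}
A \emph{Gaussian rule of size $s$} is a Boolean combination of elementary statements on $\{1,\dots,s\}$ that holds for every matrix in $\pd_s$. An \emph{instance} of the rule is obtained by substituting distinct nodes for $1,\dots,s$ and adding one set $L$ of further nodes to all conditioning sets. A statement is \emph{derivable} from given premises and rules if it is a propositional consequence of the premises and the instances of the rules.
\end{definition}

Every instance holds for every regular Gaussian distribution, as one sees by conditioning on $L$. Derivations may use case distinctions. The gaussoid axioms \cite{LM} are rules of size $3$.

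\begin{theorem}\label{thm:axioms}
Let $|K|=n\geq2$, and let $\cg$ be the DAG with edges $i\to y$, $j\to y$ and $y\to k$ for $k\in K$. For each $k\in K$, the statement $i\indep j|K$ implies $i\indep j|k$ on $\cm_\cg$. However, $i\indep j|k$ is not derivable from $i\indep j|K$ and the elementary d-separations of $\cg$ by Gaussian rules of size at most $n+1$.
\end{theorem}

\begin{proof}
The implication follows from Lemma~\ref{lem:collider}, applied to $K$ and to $\{k\}$.

For $0\leq\gamma<1$, define $\Sigma^\gamma$ by setting all parameters of $\cg$ to $1$ and adding an edge $i\to j$ with coefficient $\gamma$. We determine the elementary statements that it satisfies. Given $t$ nodes of $K$, the precision matrix of $(X_i,X_j,X_y)$ is
\[
\begin{pmatrix}2+\gamma^2&1-\gamma&-1\\1-\gamma&2&-1\\-1&-1&1+t\end{pmatrix}.
\]
It has no zero entry. Its cofactors at $(i,y)$, $(j,y)$ and $(i,j)$ are
\[
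1+\gamma,\qquad 1+\gamma+\gamma^2,\qquad 1-(1-\gamma)(1+t).
\]
So the only independences between two of the nodes $i,j,y$ are the statements $i\indep j|L$ with $L\subseteq K$ and $\gamma=|L|/(1+|L|)$.

Next consider $k\indep u|L$ with $k\in K$. It holds if $y\in L$. If $y\notin L$, then $\sigma_{ku\cdot L}=\sigma_{yu\cdot L}$. This is nonzero for $u\in\{i,j\}$ by the previous paragraph, and it equals $\sigma_{yy\cdot L}>0$ for every other $u$. Let $\mathcal R_0$ be the set of statements $k\indep u|L$ with $k\in K$ and $y\in L$, and put
\[
\mathcal R=\mathcal R_0\cup\{i\indep j|\emptyset,\ i\indep j|K\}.
\]
Then $\Sigma^0$ satisfies exactly the statements of $\mathcal R$ other than $i\indep j|K$. Likewise, $\Sigma^{n/(n+1)}$ satisfies exactly the statements of $\mathcal R$ other than $i\indep j|\emptyset$.

Declare the statements of $\mathcal R$ true and all others false. An instance that mentions both $i\indep j|\emptyset$ and $i\indep j|K$ has $L=\emptyset$ and size at least $n+2$. On the statements of any smaller instance, our assignment agrees with $\Sigma^0$ or with $\Sigma^{n/(n+1)}$, so that instance is true. The premises are also true, since $\Sigma^0\in\cm_\cg$. But $i\indep j|k$ is false, so it is not derivable.
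\end{proof}

\section{Discussion}

We have determined the complexity of Gaussian CI implication for a DAG with one extra statement $I\indep J|K$ in terms of the size of $I$. For $|I|=1$ the problem is coNP-complete, and rational counterexamples of polynomial size suffice. For $|I|=2$ it is $\forall\rr$-complete, and the counterexamples can encode any scale-invariant semialgebraic model. In terms of vanishing partial correlations, one already rules out a finite list of gaussoid-type axioms, two make implication coNP-hard, and four give universality.

All three results on partial correlations rest on positivity. In Lemma~\ref{lem:collider} and in Step 4 of the proof of Theorem~\ref{thm:universal}, one or two equations force a positive definite quadratic form to vanish, and so impose arbitrarily many equations on the real parameters. The number of violations of faithfulness is therefore a poor measure of how far a model is from being graphical.

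Our lower bounds on complexity do not apply to a single elementary statement, and they use large conditioning sets. For two or three arbitrary elementary statements we have shown only that the problem is coNP-hard and lies in $\forall\rr$. It would be interesting to know whether two such statements always admit rational counterexamples to the implications that fail.

\end{document}
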